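# The Height of the Hierarchy of Deduction and Induction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martin, Sharma and Stephan stratify the truths about a world by the number of alternations of deduction and induction needed to discover them. We determine how many levels the first-order truths require when the possible worlds are the expansions of an arbitrary countable structure by observable unary predicates. Weigh an infinitely branching tree of finite depth by counting 1 for each level whose siblings are unordered, and 2 for each level whose siblings are ordered like the natural numbers. The number of levels required is exactly one more than the supremum of the weights of the trees definable in the possible worlds. Equivalently, we compute the Borel complexity of first-order logic over the colourings of any countable structure. It follows that finitely many levels suffice exactly when the definable concept classes can be identified with a uniformly bounded number of mind changes. We also characterize the structures over which every first-order sentence is learnable in the limit. Over the order of the natural numbers with arbitrary further relations, either three levels suffice or no finite number does.

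## 1 Introduction

Consider an agent who knows some structure perfectly, be it the order of time, a graph, or an algebra of terms, and who observes which of its individuals have certain properties. Some truths about the resulting world follow from finitely many observations. Others can only be accepted because they have not been refuted. Still others follow from finitely many truths of the second kind, and so on.

Martin, Sharma and Stephan [14, 15] made this picture precise with their hierarchies of generalized logical consequences, where level $\Sigma_1$ represents deduction and level $\Sigma_2$ represents learning in the limit. With a pairing function and a unary predicate, they built a paradigm in which first-order sentences occur at every finite level [14, Propositions 9 and 10]. Two questions remain.

1. Given the background structure, by which level have all first-order truths been discovered? In particular, when is learning in the limit enough?
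2. The pairing function serves to lay out nested conjunctions and disjunctions along a tree. Is there any other reason why truth can be hard to discover?

We answer both questions for every countable background. Trees are the only reason, and they determine the level exactly. A level of the tree costs one alternation if its siblings are unordered, and two if they are ordered (Theorem 1). That definable trees force high levels is easy. The work lies in the converse: from a sentence of high Borel rank, over a structure about which nothing is assumed, a tree has to be recovered inside that very structure.

Several particular backgrounds have long been understood. Over $(\mathbb N,<)$, definable properties are boolean combinations of $G_\delta$ sets (Büchi and Landweber [5]). Over locally finite graphs they are boolean combinations of open sets, by Gaifman's theorem [8]. Alternating formulas on trees reach all finite Borel levels (Sipser [18], Skurczyński [19]).

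The classification of theories by their unary expansions goes back to Baldwin and Shelah [2], and Braunfeld and Laskowski [3, 4] characterize its dividing lines by forbidden configurations. Those configurations live in saturated models, whereas our invariant depends on the structure itself. For instance, the disjoint union of all finite graphs is as wild as possible in that classification, yet needs only two levels. The closest result in form is due to Gajarský, Pilipczuk, Sokołowski, Stamoulis and Toruńczyk [9]: quantifier alternation collapses on a subgraph-closed class of finite graphs iff the class has bounded tree rank. We treat Borel rank, allow dense structures of any arity, and obtain the exact level.

Section 2 fixes notation, and Section 3 states the theorem and proves its easy half. Section 4 attaches to the background a sequence of closed sets of ultrafilters. Section 5 shows that the hierarchies collapse when one of these sets is empty, and Section 6 that a tree is definable when it is not. Section 7 draws the consequences for learning.

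## 2 Notation

The Borel classes are written $\mathbf\Sigma^0_m,\mathbf\Pi^0_m,\mathbf\Delta^0_m$ (see [11]). The *rank* of a first-order formula is its quantifier rank. Given a set $N$, we write $\beta N$ for the compact space of ultrafilters on $N$, and identify $N$ with the principal ones. For $A\subseteq N$, $\beta A$ is the clopen set of ultrafilters containing $A$.

We use two classical results.

*Locality* [7, 8]. In a relational structure, call two individuals adjacent if they occur together in a tuple of a basic relation. For each formula $\theta(\bar x,y)$ of rank at most $q$, there is a finite disjunction of formulas $\alpha_i(\bar x)\wedge\beta_i(y)$ that agrees with $\theta$ in this structure whenever $y$ is at distance greater than $2\cdot7^q+1$ from $\bar x$.

*Saturation* [6, Section 6.1]. There is an ultrafilter $\mathcal U$ on a set $J$ such that all ultrapowers by $\mathcal U$, in vocabularies of size at most $2^{\aleph_0}$, are $(2^{\aleph_0})^+$-saturated.

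## 3 The height of the hierarchies

A *background* is a structure $\mathfrak N$ for a countable vocabulary with equality, all of whose individuals interpret closed terms. Any countable structure in a countable vocabulary becomes one when its individuals are named. We write $N$ for the universe.

Add unary predicate symbols $P_0,P_1,\dots$ A *world* is an expansion of $\mathfrak N$ to these symbols. The worlds form a Cantor space, and we say that a sentence is $\mathbf\Sigma^0_m$ if its set of worlds is. A relation on $N$ is *monadically definable* if it is first-order definable in some world. Finitely many monadically definable relations can always be defined in the same world.

Let $\mathcal L$ be a countable fragment of $\mathcal L_{\omega_1\omega}$. Taking the basic sentences as observations and the diagrams of the worlds as theories, we obtain an ideal paradigm $\mathcal P$ in the sense of [14]. Definitions 4–6 of that paper then read as follows.

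**Definition 1.** Let $\Pi_0(\mathfrak M)$ be the set of basic sentences true in the world $\mathfrak M$. Let $m\ge1$ and a sentence $\varphi\in\mathcal L$ be given.

1. $\varphi\in\Sigma_m(\mathfrak M)$ iff some finite $H\subseteq\bigcup_{k<m}\Pi_k(\mathfrak M)$ implies $\varphi$ in all worlds.
2. $\varphi\in\Pi_m(\mathfrak M)$ iff $\mathfrak M\models\varphi$ and there is a finite $H\subseteq\Sigma_m(\mathfrak M)$ such that $\neg\varphi\in\Sigma_m(\mathfrak M')$ for every world $\mathfrak M'$ satisfying $H$ and $\neg\varphi$.

We say that $\varphi$ is *$\Sigma_m$ in $\mathcal P$* if $\varphi\in\Sigma_m(\mathfrak M)$ whenever $\mathfrak M\models\varphi$.

**Definition 2.** The *height* $h(\mathfrak N)$ is the least $m\geq1$ such that, for some countable fragment $\mathcal L$, every first-order sentence is $\Sigma_m$ in $\mathcal P$. It is $\infty$ if there is no such $m$.

The next lemma is the form we need of the connection with the Borel hierarchy described in [14].

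**Lemma 1.** *$h(\mathfrak N)\le m$ iff every first-order sentence is $\mathbf\Delta^0_m$.*

*Proof.* All members of the levels over $\mathfrak M$ are true in $\mathfrak M$. We check by induction that $\{\mathfrak M\mid\varphi\in\Sigma_m(\mathfrak M)\}$ is $\mathbf\Sigma^0_m$, and that $\{\mathfrak M\mid\varphi\in\Pi_m(\mathfrak M)\}$ is a difference of two $\mathbf\Sigma^0_m$ sets. The first set is a countable union of finite intersections of sets from earlier stages. For the second, the worlds that possess an $H$ as in clause 2 form a $\mathbf\Sigma^0_m$ set, on which $\varphi$ is false iff $\neg\varphi\in\Sigma_m(\mathfrak M)$. Hence a sentence that is $\Sigma_m$ in $\mathcal P$ is $\mathbf\Sigma^0_m$, and the same applies to its negation.

Conversely, a $\mathbf\Sigma^0_m$ set is defined by an infinitary propositional sentence with $m$ alternating layers. If $\mathcal L$ contains that sentence, induction on $m$ shows that it is $\Sigma_m$ in $\mathcal P$, using $H=\emptyset$ in clause 2. One countable fragment contains such an equivalent of every first-order sentence. ∎

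**Definition 3.** A *shape* is a sequence $\varepsilon=(\varepsilon_1,\dots,\varepsilon_r)$ of 1's and 2's, with $r\ge0$. Its *depth* is $r$ and its *weight* is $\varepsilon_1+\dots+\varepsilon_r$. The *tree of shape $\varepsilon$* has the members of $\mathbb N^k$ as its nodes of level $k$, for $1\le k\le r$. It carries the parent relation and, at each level $k$ with $\varepsilon_k=2$, the natural order on every set of siblings. The nodes of level 1 are siblings, being children of a virtual root.

A tree is *monadically definable* in $\mathfrak N$ if it has a copy whose nodes are individuals and whose relations are monadically definable. We write $\mathrm{wt}(\mathfrak N)$ for the supremum of the weights of these trees.

**Theorem 1.** *For every background $\mathfrak N$,*
$$h(\mathfrak N)=\mathrm{wt}(\mathfrak N)+1.$$

One inequality is a variation on the constructions of [14, 18, 19].

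**Proposition 1.** *If a tree of weight $m\ge1$ is monadically definable, then some first-order sentence is not $\mathbf\Sigma^0_m$.*

*Proof.* Fix the predicates that define the tree, and let an unused predicate mark each leaf true or false. Call a node with children at level $k$ true if all its children are false, when $\varepsilon_k=1$, and if infinitely many of them are true, when $\varepsilon_k=2$. Truth of the virtual root is expressed by a first-order sentence.

Suppose the levels below a node have total weight $l$. We claim that every $\mathbf\Pi^0_l$ subset of the Cantor space (every clopen set, if $l=0$) is a continuous preimage of the set of markings that make the node true. This follows by induction from two observations. A $\mathbf\Pi^0_{l+1}$ set is a countable intersection of complements of $\mathbf\Pi^0_l$ sets. A $\mathbf\Pi^0_{l+2}$ set is a decreasing intersection of $\mathbf\Sigma^0_{l+1}$ sets, each a countable disjoint union of $\mathbf\Pi^0_l$ pieces, so it consists of the points that lie in infinitely many pieces.

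Thus the sentence is $\mathbf\Pi^0_m$-hard. ∎

A sentence uses finitely many symbols, functions can be replaced by their graphs, and the theorem is trivial for finite $N$. So in Sections 4–6 we assume that $N$ is infinite, and that $\mathfrak N$ consists of finitely many relations, equality included, of arity at most $n$, where $n\ge2$. Individuals are allowed as parameters.

## 4 Limit tuples

We use ultrafilters as tuples of ideal individuals. The method is related to the use of finitely satisfiable types in [3, 16].

A *limit tuple* with finite index set $I$ is an ultrafilter $w$ on $N^I$. A property *holds of* $w$ if it holds on a member of $w$. For $K\subseteq I$, the *subtuple* $w_K$ is the projection of $w$ to $N^K$. The subtuples of length one are the *coordinates* of $w$, and $w$ is *from* $C\subseteq\beta N$ if they all lie in $C$. Ordinary tuples are principal limit tuples. The *type* $\mathrm{tp}(w)$ is the set of atomic formulas of $\mathfrak N$, with parameters in $N$, that hold of $w$. The limit tuples with index set $I$ form a compact space, on which subtuples and types are continuous.

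Given $v,w$ with disjoint index sets, a property holds of $v\otimes w$ iff, for $v$-almost all $\bar a$, it holds of $(\bar a,\bar b)$ for $w$-almost all $\bar b$. Both $v\otimes w$ and $w\otimes v$ are indexed by the union of the index sets. The product is associative, is continuous in its left factor, and commutes with taking subtuples. Since types allow parameters,
$$\mathrm{tp}(w)=\mathrm{tp}(w')\quad\text{implies}\quad\mathrm{tp}(v\otimes w)=\mathrm{tp}(v\otimes w').\tag{1}$$

Write $w\equiv w'$ if $\mathrm{tp}(w\otimes e)=\mathrm{tp}(w'\otimes e)$ for every limit tuple $e$, including the empty one. This relation is preserved by taking subtuples and by multiplying on either side.

**Definition 4.** A limit tuple $w$ *splits along* $K$ if $w\equiv w_K\otimes w_{I\setminus K}\equiv w_{I\setminus K}\otimes w_K$. It is *connected* if it is nonempty and splits along no nonempty proper subset of $I$.

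A splitting restricts to every subtuple. Hence a connected subtuple lies on one side of any splitting, and two connected subtuples with a common index have a connected union. The maximal connected subtuples therefore partition $w$. We call them its *components*. A principal coordinate is always a component by itself.

**Lemma 2.** *A limit tuple is $\equiv$ to the product of its components, taken in any order. Hence it splits along every union of components.*

*Proof.* Repeated splitting gives the product in some order. The union of two components is not connected, and can only split into those two. So any two components commute up to $\equiv$. ∎

**Definition 5.** Two points of $\beta N$ are *linked* if they are equal or are coordinates of one connected tuple of length at most $n$. The topological closure of this relation is called *nearness*. We write $B_k(C)$ for the set of points reachable from $C$ in at most $k$ steps of nearness.

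By compactness, reachability in $k$ steps is a closed relation, and $B_k(C)$ is closed when $C$ is.

**Lemma 3.**

1. *Suppose no coordinate of $w_K$ is linked to a coordinate of $w_{I\setminus K}$. Then $w$ and $w_K\otimes w_{I\setminus K}$ have the same type, and they are $\equiv$ if $|I|\le n$.*
2. *Near points are joined by a chain of at most $n2^n$ links. In particular, a principal point is near only to itself.*
3. *Let $z,z'$ be connected, with a coordinate of $z'$ within $k$ steps of a coordinate of $z$. Then both are subtuples of a connected tuple whose length is bounded in terms of $n$, $k$ and their lengths.*

*Proof.* For $|I|\le n$, clause 1 follows from Lemma 2. The general case follows because an atomic formula has at most $n$ variables.

For clause 2, let distinct points be the limits, along some ultrafilter, of the coordinates $a$ and $b$ of connected tuples $w^i$. We may assume a common index set $I$ of size at most $n$. For each nonempty proper $K\subseteq I$, choose $e^{i,K}$ of length at most $n$ so that a parameter-free atomic formula distinguishes
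$$w^i\otimes e^{i,K}\quad\text{from}\quad(w^i_K\otimes w^i_{I\setminus K})\otimes e^{i,K},$$
possibly with the bracketed factors exchanged. Parameters are absorbed as principal coordinates of $e^{i,K}$. We may assume that the formula and the order of the factors depend only on $K$, and that different $K$ use disjoint additional indices.

Let $y^K$ and $\tilde y^K$ be the limits of the two displayed tuples. They have different types. There are at most $n2^n$ indices in all, and each has a well-defined limit coordinate. Let $G$ be the set of indices reachable from $a$ by links among these coordinates.

Suppose $b\notin G$, and take $K=G\cap I$. Then $y^K$ and $\tilde y^K$ have the same subtuple inside $G$ and the same subtuple outside $G$, because this holds before taking limits. By clause 1 they have the same type, a contradiction.

For clause 3, note that two limit tuples with a common coordinate extend to a single limit tuple in which they share that index. Indeed, the projections to that index of any two of their members intersect. Apply this repeatedly along the chain given by clause 2. ∎

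**Definition 6.** A set $C\subseteq\beta N$ is *narrow* if the limit tuples from $C$ of length at most $n$ have finitely many types. The same is then true for every fixed length. For closed $C$, the *derivative* $\partial C$ is the set of all $u$ such that, for every $U\in u$, the connected tuples from $C$ of length at most $n$ with first coordinate in $\beta U$ have infinitely many types.

The derivative is monotone, and $\partial C$ is a closed subset of $C$.

**Lemma 4.** *If $C$ is closed and $\beta A\cap\partial C=\emptyset$, then $C\cap\beta A$ is narrow.*

*Proof.* By compactness, the connected tuples from $C\cap\beta A$ of length at most $n$ have finitely many types. Represent each type of a tuple from $C\cap\beta A$ of length at most $n$ by such a tuple with as few components as possible. It suffices to show that two representatives $w,w'$ have the same type if their components $w^1,\dots,w^l$ and $w'^1,\dots,w'^l$ have the same index sets and the same types. Put
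$$y^t=w^{t+1}\otimes\dots\otimes w^l\otimes w'^1\otimes\dots\otimes w'^t.$$
Then $y^0\equiv w$ and $y^l\equiv w'$. Suppose $\mathrm{tp}(y^t)=\mathrm{tp}(w)$. By minimality $y^t$ has at least $l$ components, so its $l$ connected factors are its components. By Lemma 2 we can move $w^{t+1}$ to the right end, and by (1) we can then replace it by $w'^{t+1}$. Hence $\mathrm{tp}(y^{t+1})=\mathrm{tp}(w)$. ∎

**Definition 7.** A limit tuple $v$ is *symmetric* if $\mathrm{tp}(v\otimes w)=\mathrm{tp}(w\otimes v)$ for all $w$. A point is *ordered* if it is a coordinate of a connected, nonsymmetric tuple of length at most $n$. We write $\Omega$ for the set of ordered points, and set $\kappa=n+1$.

**Lemma 5.**

1. *A limit tuple of length at most $n$ with no ordered coordinate is symmetric.*
2. *If $C$ is closed and $u$ is in the closure of $\Omega\cap C$, then $B_\kappa(u)$ meets $\Omega\cup\partial B_\kappa(C)$.*

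*Proof.* Symmetry is preserved by $\equiv$. It is also preserved by products: for symmetric $v,v'$, the tuples $v\otimes v'\otimes w$, $v\otimes w\otimes v'$, $w\otimes v'\otimes v$ and $w\otimes v\otimes v'$ have the same type. Clause 1 follows by Lemma 2.

For clause 2, write $u=\lim u^i$, where $u^i\in C$ is a coordinate of a connected tuple $v^i$ with $\mathrm{tp}(v^i\otimes w^i)\ne\mathrm{tp}(w^i\otimes v^i)$. Both tuples can be taken of fixed lengths at most $n$. Discard the coordinates of $w^i$ that cannot be reached from $v^i$ by links among the coordinates of the two tuples. By Lemma 3(1) and (1), the two types still differ. All coordinates now lie in $B_\kappa(u^i)$, so the limits $v,w$ are from $B_\kappa(u)$.

Suppose $B_\kappa(u)$ misses $\partial B_\kappa(C)$, and choose a clopen $\beta A$ that contains the first set and misses the second. For almost all $i$, the tuples $v^i,w^i$ are from $B_\kappa(C)\cap\beta A$, which is narrow. So almost always $\mathrm{tp}(v^i)=\mathrm{tp}(v)$ and $\mathrm{tp}(w^i)=\mathrm{tp}(w)$, and the types of the two products are constant. By continuity in the left factor and (1),
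$$\mathrm{tp}(v\otimes w)=\lim\mathrm{tp}(v^i\otimes w^i)\ne\lim\mathrm{tp}(w^i\otimes v^i)=\mathrm{tp}(w\otimes v).$$
By clause 1, $v$ has an ordered coordinate. ∎

**Definition 8.** Given an integer $R\ge\kappa$, put $E_1=D_1=\beta N\setminus N$ and $\Omega_1=\emptyset$, and
$$E_{j+1}=\partial B_{2R}(D_j),\qquad\Omega_{j+1}=\overline{\Omega\cap B_R(E_j)},\qquad D_{j+1}=E_{j+1}\cup\Omega_{j+1}.$$

These are closed sets of nonprincipal points. Informally, $D_j$ marks the places where a tree of weight $j$ is attached. Passing to $E_{j+1}$ adds a level on top of the tree, and passing to $\Omega_{j+1}$ orders its top level.

## 5 Collapsing the hierarchies

Fix $q\ge1$, and put $\lambda=n(4\cdot7^q+2)$ and $\rho=q\lambda$. For $A\subseteq N$, an *$A$-formula* is a first-order formula in the vocabulary of the worlds, with parameters in $N$, each of whose quantifiers is restricted to some fixed subset of $A$. These subsets need not be definable. Adding finitely many individuals to $A$ does not change what can be expressed with a given rank.

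Up to and including Proposition 2, we fix $A$ and a closed set $C\subseteq\beta A\setminus A$. Put
$$C_0=C,\qquad C_{k+1}=B_1(C_k)\cap\beta A,\qquad\mathcal I_k=\{U\subseteq A\mid\beta U\cap C_k=\emptyset\}.$$
The $\mathcal I_k$ form a decreasing sequence of ideals, each containing the finite subsets of $A$.

*We assume that $C_\rho$ is narrow.* Choose a finite set $F$ of parameters that distinguishes the types of the tuples from $C_\rho$ of length at most $n$. If an ordinary tuple $\bar b$ agrees over $F$ with one of these types, we denote that type by $p(\bar b)$.

Let $k<\rho$ and $U\in\mathcal I_{k+1}$. Consider the limit tuples $(v,w)$ of length at most $n$ with $v$ from $\beta U$ and $w$ from $C_k$. We use the following principle.

> $(*)$ Each such $(v,w)$ is $\equiv$ to $v\otimes w$. If a property holds of all of them, then there is $U^+\in\mathcal I_k$, containing $U$, such that it holds of all $(\bar a,\bar b)$ with $\bar a$ from $U$ and $\bar b$ from $A\setminus U^+$.

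The first assertion is Lemma 3(1). If the second failed, a cluster point of counterexamples, indexed by the directed set $\mathcal I_k$, would be such a limit tuple without the property.

The first consequence is a decomposition in the style of Feferman and Vaught [7].

**Lemma 6.** *Let $\psi(\bar x,\bar y)$ be an $A$-formula of rank at most $t$, let $k+2^t\le\rho$, and let $U\in\mathcal I_{k+2^t}$. There is $U^+\in\mathcal I_k$, containing $U$, such that in all worlds, for $\bar x$ from $U$ and $\bar y$ from $A\setminus U^+$,*
$$\psi(\bar x,\bar y)\leftrightarrow\bigvee_i\big(\alpha_i(\bar x)\wedge\beta_i(\bar y)\big).$$
*Here the $\alpha_i$ are $U^+$-formulas and the $\beta_i$ are $(A\setminus U)$-formulas, all of rank at most $t$. The number of disjuncts is bounded independently of $U$.*

*Proof.* We use induction on $\psi$. An atom built from an observable predicate has one argument, so there is nothing to do. Let $\psi$ be an atom of $\mathfrak N$, and omit unused variables. By $(*)$ we can choose $U^+$ so that $p(\bar b)$ is defined and $\psi(\bar a,\bar b)$ holds iff $\psi(\bar a,\bar y)\in p(\bar b)$. For each value $p$ taken outside $U^+$, fix a tuple $\bar b_p$ that takes it there. Use the disjuncts "$\psi(\bar x,\bar b_p)$, and $\bar y$ agrees with $p$ over $F$".

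For boolean combinations, take the union of the sets $U^+$ and use disjunctive normal form.

Let $\psi=(\exists z\in Z)\,\theta$. Apply the induction hypothesis to $U$, counting $z$ among the $\bar y$, to obtain $U'\in\mathcal I_{k+2^{t-1}}$. Apply it to $U'$, counting $z$ among the $\bar x$, to obtain $U^+\in\mathcal I_k$. Use the first decomposition for $z\in Z\setminus U'$ and the second for $z\in Z\cap U'$. In each disjunct the quantifier can then be moved onto one of the two factors. ∎

In the absence of order, witnesses to existential formulas can be located more precisely.

**Lemma 7.** *Suppose that $C_\rho$ has no ordered point. There is an operation $U\mapsto U^\circ\supseteq U$ on the subsets of $A$, mapping $\mathcal I_{k+\lambda}$ into $\mathcal I_k$ whenever $k+\lambda\le\rho$, with the following property. Let $\theta(\bar x,y)$ be an $A$-formula of rank at most $q$ with parameters in $A$, and let $Z\subseteq A$. For every world there is a finite $X\subseteq A$ such that, for all $U\supseteq X$ and all $\bar a$ from $U$,*
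$$(\exists y\in Z)\,\theta(\bar a,y)\ \to\ (\exists y\in Z\cap U^\circ)\,\theta(\bar a,y).\tag{2}$$

*Proof.* We describe the structure induced on $A$ by new relations to which locality can be usefully applied. All index sets in this proof are subsets of $\{1,\dots,n\}$, and $p,p'$ range over the types of tuples from $C_\rho$, including the empty tuple. These tuples are symmetric by Lemma 5. So by (1), the product induces a well-defined, associative and commutative operation on their types.

*Colours.* The *colour* $\gamma(\bar a)$ of a tuple $\bar a$ from $A$ is the function that sends each $p$, with indices disjoint from those of $\bar a$, to the type over $F$ of $\bar a\otimes p$. There are finitely many colours. Define $\gamma\cdot p'$ by $(\gamma\cdot p')(p)=\gamma(p'\otimes p)$. By $(*)$, for $U\in\mathcal I_{k+1}$ there is $U^+\in\mathcal I_k$ such that
$$\gamma(\bar a,\bar b)=\gamma(\bar a)\cdot p(\bar b)\qquad(\bar a\text{ from }U,\ \bar b\text{ from }A\setminus U^+).\tag{3}$$
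The same compactness argument gives $U_0\in\mathcal I_\rho$ such that (3) holds for empty $\bar a$ and all $\bar b$ from $A\setminus U_0$.

*Essential tuples.* We define these by induction on length. The *blocks* of a nonempty tuple $\bar a$ are the connected components of the hypergraph on its indices formed by its essential proper subtuples. Call $\bar a$ essential if it has just one block or lies in $U_0$. Otherwise at most one block meets $U_0$. List the blocks as $\bar a_1,\dots,\bar a_l$, with that one first, and call $\bar a$ essential iff
$$\gamma(\bar a)\neq\gamma(\bar a_1)\cdot\big(p(\bar a_2)\otimes\dots\otimes p(\bar a_l)\big).\tag{4}$$
By commutativity and the choice of $U_0$, the listing does not matter.

Let $\mathfrak A$ be the structure on $A$ with a predicate for $U_0$ and, for each colour, a relation consisting of the essential tuples of that colour. By induction on length, the colour of any tuple is determined by its quantifier-free type in $\mathfrak A$. So the relations of $\mathfrak N$ on $A$ are quantifier-free definable in $\mathfrak A$.

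*Neighbourhoods in $\mathfrak A$.* Let $U\supseteq U_0$. We claim that no tuple $(\bar a,\bar b)$ as in (3), with both parts nonempty, is essential. By induction, none of its essential proper subtuples meets both parts. Each part is therefore either essential, and then a single block, or inessential, and then divided into its own blocks. In both cases the blocks inside $\bar a$ multiply to $\gamma(\bar a)$, and the types of the blocks inside $\bar b$ multiply to $p(\bar b)$. The right side of (4) is thus $\gamma(\bar a)\cdot p(\bar b)$, and (3) proves the claim.

Given $U\in\mathcal I_{k+n}$ with $k+n\le\rho$, put $W_0=U\cup U_0$ and $W_{s+1}=W_s^+$. A tuple of length at most $n$ that meets $W_0$ and is not contained in $W_n$ misses some $W_{s+1}\setminus W_s$ with $s<n$. By the claim it is inessential. So the neighbours of $U$ in $\mathfrak A$ lie in $W_n\in\mathcal I_k$.

Put $d=2\cdot7^q+1$, and let $U^\circ$ be the ball of radius $2d$ around $U$. Since $\lambda=2dn$, this operation maps $\mathcal I_{k+\lambda}$ into $\mathcal I_k$.

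*Witnesses.* Fix a world. Count the parameters of $\theta$ among the $\bar x$, and put them into $X$. Then $\theta$ becomes a formula of rank at most $q$ in a unary expansion of $\mathfrak A$, so locality supplies formulas $\alpha_i(\bar x)\wedge\beta_i(y)$. For each $i$, choose a set of solutions of $\beta_i$ in $Z$, at pairwise distance greater than $2d$, that either has $|\bar x|+1$ members or is smaller and maximal. Add these sets to $X$.

Let $b$ be a witness for $\bar a$ at distance greater than $d$ from $\bar a$, with $\alpha_i(\bar a)\wedge\beta_i(b)$. If the set chosen for $i$ is maximal, then $b$ is within distance $2d$ of $X$. Otherwise one of its $|\bar x|+1$ members is at distance greater than $d$ from $\bar a$, and is a witness. ∎

We can now pass from the members of $\mathcal I_0$ to $A$, at a cost that does not depend on $q$. The first part of the argument resembles inductive counting [10, 20].

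**Proposition 2.** *Suppose that for all $U\in\mathcal I_0$, every $U$-sentence of rank at most $q$ is $\mathbf\Delta^0_m$. Then every $A$-sentence of rank at most $q$ is $\mathbf\Delta^0_{m+2}$. If $C_\rho$ has no ordered point, then every such sentence is $\mathbf\Delta^0_{m+1}$.*

*Proof.* Let $\varphi$ be the sentence. We may assume that its parameters lie in $A$ and that its quantifiers are existential. Working downwards from $t=q$, choose countable families $\mathcal J_t\subseteq\mathcal I_{t\lambda}$ as follows. Each contains the finite subsets of $A$ and is closed under finite unions. Moreover, for $U\in\mathcal J_{t+1}$, the family $\mathcal J_t$ contains $U$, the sets $U^+$ that Lemma 6 provides for the subformulas of $\varphi$, and, in the unordered case, $U^\circ$.

Say that a subformula $\psi$ of rank $t$ is *controlled* on a set $G$ of worlds if the following holds for each $U\in\mathcal J_t$. The set $G$ is covered by countably many $\mathbf\Delta^0_m$ sets $H$, and for each $H$ there are $U'\in\mathcal I_0$ and a $U'$-formula of rank at most $t$ that agrees with $\psi$ on the tuples from $U$, in every world of $G\cap H$.

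We show that for each subformula, the space of worlds is a countable union of $\mathbf\Pi^0_{m+1}$ sets on which it is controlled. In the unordered case we obtain $\mathbf\Pi^0_m$ sets. This suffices, because a controlled sentence is $\mathbf\Delta^0_m$ relative to each such set.

Atoms and boolean combinations present no difficulty. Let $\psi(\bar x)=(\exists y\in Z)\,\theta(\bar x,y)$, where $\theta$ has rank $t$ and is controlled on $G$. Since $\psi$ is a subformula of $\varphi$, we have $|\bar x|+t+1\le q$. Consequently, for $U\in\mathcal J_t$ and $\bar a,b,b'$ from $A$, each of the conditions
$$\theta(\bar a,b),\qquad(\exists y\in Z\cap U)\,\theta(\bar a,y),\qquad(\forall\bar x\in U)\big(\theta(\bar x,b)\leftrightarrow\theta(\bar x,b')\big)\tag{5}$$
is $\mathbf\Delta^0_m$ relative to $G$.

*General case.* Let $(U_i)_{i\in\mathbb N}$ be increasing and cofinal in $\mathcal J_{t+1}$. In a given world, the *$i$-trace* of $b$ is the set of $\bar a$ from $U_i$ satisfying $\theta(\bar a,b)$. Let $\nu_i$ be the number of $i$-traces of members of $Z\setminus U_i^+$. By Lemma 6, the numbers $\nu_i$ are bounded. By (5), the condition $\nu_i\ge\nu$ is $\mathbf\Sigma^0_m$ relative to $G$. So $G$ is the union of the countably many $\mathbf\Pi^0_{m+1}$ sets
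$$G_{\nu,i_0}=\{\mathfrak M\in G\mid\nu_i\le\nu\text{ for all }i\ge i_0,\text{ and }\nu_i\ge\nu\text{ for infinitely many }i\}.$$

Let $U\in\mathcal J_{t+1}$. Every world in $G_{\nu,i_0}$ has an $i\ge i_0$ with $U\subseteq U_i$, and a set $X\subseteq Z\setminus U_i^+$ of $\nu$ individuals with distinct $i$-traces. For fixed $i$ and $X$, this condition is relatively $\mathbf\Delta^0_m$. Where it holds in $G_{\nu,i_0}$, the set $X$ represents all the traces, so on tuples from $U$
$$\psi(\bar x)\leftrightarrow\big(\exists y\in(Z\cap U_i^+)\cup X\big)\,\theta(\bar x,y).$$
Since $U_i^+\cup X\in\mathcal J_t$ and $\theta$ is controlled, $\psi$ is controlled on $G_{\nu,i_0}$.

*Unordered case.* For finite $X\subseteq A$, let $G_X$ be the set of worlds in $G$ where (2) holds for all $U\in\mathcal J_{t+1}$ containing $X$ and all $\bar a$ from $U$. These sets cover $G$ by Lemma 7, and are $\mathbf\Pi^0_m$ by (5). On $G_X$, for tuples from $U\in\mathcal J_{t+1}$, the quantifier of $\psi$ can be restricted to $(U\cup X)^\circ\in\mathcal J_t$. So $\psi$ is controlled on $G_X$. ∎

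**Proposition 3.** *Let $R\ge\rho+2m\kappa$. If $D_m=\emptyset$, then every first-order sentence of rank at most $q$ is $\mathbf\Delta^0_m$.*

*Proof.* All sentences in this proof have rank at most $q$. We prove the following for $1\le j\le m$ and all $A\subseteq N$.

- $(a_j)$ If $\beta A$ misses $E_j$, then all $A$-sentences are $\mathbf\Delta^0_{j+1}$.
- $(b_j)$ If $\beta A$ misses $B_{j\kappa}(D_j)$, then all $A$-sentences are $\mathbf\Delta^0_j$.

The proposition is $(b_m)$ with $A=N$. For $j=1$ the set $A$ is finite, and both statements hold. Assume them for some $j<m$.

For $(a_{j+1})$, take $C=B_{j\kappa}(D_j)\cap\beta A$. Then $C_\rho\subseteq B_{2R}(D_j)\cap\beta A$ is narrow by Lemma 4. Apply Proposition 2 with $(b_j)$.

For $(b_{j+1})$, take $C=B_{j\kappa}(E_j)\cap\beta A$. Again $C_\rho$ is narrow. It has no ordered point, since such a point would lie in $\Omega_{j+1}\cap\beta A$.

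We claim that $C_\rho$ misses $B_{j\kappa}(\Omega_j)$. Otherwise, by Lemma 5(2), some point $u$ within $(j+1)\kappa$ steps of $C_\rho$ lies in $\partial B_\kappa(\Omega_j)$ or in $\Omega$. In the first case $u\in E_{j+1}$. In the second, $u$ is within $\rho+(2j+1)\kappa\le R$ steps of $E_j$, so $u\in\Omega_{j+1}$. Both contradict the hypothesis on $A$.

So there is $U\in\mathcal I_\rho$ with $B_{j\kappa}(\Omega_j)\cap\beta A\subseteq\beta U$. By Lemma 6, a given $A$-sentence is a boolean combination of $U^+$-sentences, for some $U^+\in\mathcal I_0$, and $(A\setminus U)$-sentences. The former are $\mathbf\Delta^0_{j+1}$ by $(a_j)$. For the latter, apply the unordered case of Proposition 2 to $A\setminus U$ and $C$. Its hypothesis holds by $(b_j)$: if $V\subseteq A\setminus U$ and $\beta V$ misses $C$, then $\beta V$ misses $B_{j\kappa}(E_j\cup\Omega_j)$. ∎

## 6 Defining trees

We now turn a point of $D_j$ into a tree of weight $j$. The intermediate object is a finite description of an indiscernible family. Let $\mathcal U$ and $J$ be as in Section 2.

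A *column of level $k$* is a function $f:J^k\to N$. A tuple of columns of level 1 maps $\mathcal U$ to a limit tuple, its *distribution*. By saturation, every limit tuple $w$ is a distribution, and columns with distribution $w_K$ can be completed to columns with distribution $w$.

A *term* is an expression $f(s)$, where $f$ has level $k$ and $s=(s_1<\dots<s_k)$ is a sequence of rationals, called *positions*. If $s$ is longer, $f(s)$ uses its first $k$ entries. To evaluate an atomic formula of $\mathfrak N$ in terms, read each position as a variable ranging over $J$, and bind these variables by "for $\mathcal U$-almost all", with smaller positions outermost. The truth value depends only on the order pattern of the positions. We refer to this fact as *indiscernibility*.

To *move* a position in some of the terms of a formula is to replace it, in those terms only, by a new position just above or just below it, passing no other position. The formula *detects* the move if its truth value changes.

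**Definition 9.** A *ladder* of shape $(\varepsilon_1,\dots,\varepsilon_r)$ is a finite family of columns of levels at most $r$, with the following data. For $1\le k\le r$ there is a nonempty set $Y_k$ of columns of level $k$, and for each $f\in Y_k$ a tuple $y_f$ of columns of level $k$ that contains $f$. These satisfy:

1. For each $g$ in $y_f$, moving $s_k$ in $g(s)$ gives a term unequal to $g(s)$.
2. For each nonempty proper subtuple $z$ of $y_f$, some atomic formula in $y_f(s)$ and terms not involving $s_k$ detects a move of $s_k$ in $z(s)$.
3. If $k>1$, some atomic formula in $y_f(s)$, terms $g(s)$ with $g\in Y_{k-1}$, and terms not involving $s_{k-1}$ detects a move of $s_{k-1}$ in $y_f(s)$.
4. If $\varepsilon_k=2$, there is an atomic formula $\delta(y_f(s),\bar b)$, where the terms $\bar b$ do not involve $s_k$, whose truth value is not constant as $s_k$ varies outside the positions of $\bar b$, with $s_1,\dots,s_{k-1}$ fixed.

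All terms here are built from columns of the ladder. By clause 1 and indiscernibility, for $g$ in $y_f$,
$$g(s)\text{ is unequal to every term that does not involve }s_k.\tag{6}$$

**Lemma 8.** *Fix $R$. For all $j,t$ there is a bound $b$ with the following property. Let $z$ be a connected tuple of length at most $t$ with a coordinate in $B_t(D_j)$. Then there is a ladder of weight $j$, with at most $b$ columns, in which each $y_f$ with $f\in Y_1$ has a subtuple with distribution $z$. If the coordinate lies in $B_t(E_j)$, we can take $\varepsilon_1=1$.*

*Proof.* Suppose a tuple of columns of level 1 has a connected distribution with nonprincipal coordinates. Then it satisfies clause 1. It satisfies clause 2 once we add, for each nonempty proper subtuple, at most $n$ columns that realize the parameters and the tuple $e$ witnessing the failure to split. These columns are evaluated at a position above the others. This settles $j=1$, and we add such columns below without further mention.

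*From $D_j$ to $E_{j+1}$.* Let $z$ have a coordinate within $t$ steps of $u\in\partial B_{2R}(D_j)$. There are at most $2^{\aleph_0}$ types, and as many members of $u$. So saturation and Definition 6 give connected tuples $z^i$ ($i\in J$) from $B_{2R}(D_j)$, of a fixed length at most $n$, whose first coordinates converge to $u$ and whose types are not almost everywhere constant.

Let $z^\infty=\lim z^i$. Its coordinates are near $u$. For almost all $i$ there are parameters $\bar a^i$ such that a fixed atomic formula $\delta$ has different truth values on $\bar a^i\otimes z^i$ and $\bar a^i\otimes z^\infty$. Hence it has different truth values on
$$y=\lim(\bar a^i\otimes z^i)\qquad\text{and}\qquad\tilde y=\lim(\bar a^i\otimes z^\infty).$$
These two tuples have the same coordinates. Call a parameter place *remote* if it cannot be reached from $z^\infty$ by links among these coordinates. By Lemma 3(1), both $y$ and $\tilde y$ have the type of a product whose left factor is their common remote subtuple. So we can fill the remote places with constants $\bar d$, and $\delta$ still distinguishes the two tuples.

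Let $Y_1$ consist of the remaining entries of $\bar a^i$, as functions of $i$. It is nonempty, because with constant parameters $\delta$ has the same value on $z^\infty$ as on almost all $z^i$. The distribution of each $f\in Y_1$ lies in $B_{n+1}(u)$. By Lemma 3(3), we can complete $f$ to a tuple $y_f$ of bounded length whose distribution is connected and contains $z$.

By induction, each $z^i$ has a ladder of weight $j$ and bounded size. There are finitely many possibilities for its shape, the arrangement of its columns, and the formulas witnessing its clauses. So we may assume that these do not depend on $i$. Regard $i$ as a new first argument of all the columns. This raises their levels by one and preserves all clauses. Add the columns of level 1 chosen above, and $\bar d$ as columns of level 0.

Only clause 3 at level 2 remains. There each $y_f$ contains a subtuple whose distribution in the second argument is $z^i$. Evaluate $\delta$ on this subtuple, the terms $g(s_1)$ for $g\in Y_1$, and $\bar d$. Moving $s_1$ upwards in the subtuple has the effect of replacing $z^i$ by $z^\infty$, and $\delta$ detects this. We obtain a ladder of weight $j+1$ with $\varepsilon_1=1$.

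*From $E_j$ and $E_{j+1}$ to $D_{j+1}$.* Let $z$ have a coordinate within $t$ steps of $u\in\Omega_{j+1}$. By Lemma 5(2), $B_\kappa(u)$ meets $\partial B_{R+\kappa}(E_j)\subseteq E_{j+1}$ or contains an ordered point. The first case has just been treated.

In the second, Lemma 3(3) gives a connected tuple of bounded length that contains both $z$ and a nonsymmetric tuple $v$. It has a coordinate in $B_{t+R}(E_j)$, so it has a ladder of weight $j$ with $\varepsilon_1=1$. Add columns of level 1 whose distribution $w$ is such that a parameter-free atomic formula distinguishes $v\otimes w$ from $w\otimes v$. Clause 4 now holds at level 1, and we can set $\varepsilon_1=2$. ∎

Fix a ladder. Its atomic formulas have finitely many order patterns, and each pattern takes its truth value on a set belonging to an iterated product of $\mathcal U$. As in the ultrafilter proof of Ramsey's theorem, we can choose $i_0,i_1,\dots\in J$ recursively so that all subsequences of the relevant lengths lie in these sets. For positions in $\mathbb N$, interpret $f(s_1,\dots,s_k)$ as the individual $f(i_{s_1},\dots,i_{s_k})$. Every atomic formula in terms then has in $\mathfrak N$ the truth value assigned above.

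An *$M$-placement* is an injection $\iota$ of the nodes of the tree into $\mathbb N$ that increases from parent to child and along siblings, and whose values are at least $M$ and at least $M$ apart. The virtual root is placed at 0. We write $\sigma|\ell$ for the ancestor of level $\ell$ of a node $\sigma$, and put $f(\sigma)=f(\iota(\sigma|1),\iota(\sigma|2),\dots)$. Let $Q_\ell$ be the set of values of the terms none of whose positions is within distance 1 of the place of a node of level $\ell$.

Call a tuple $z$ of columns of level $k$ *recoverable* if, for all large $M$ and all $M$-placements, the set $\{z(\sigma)\mid\sigma\in\mathbb N^k\}$ is monadically definable. A single column is trivially recoverable. The difficulty is that unary predicates mark individuals, and do not say which of them belong together. Reductions from tuples to individuals in saturated models appear in [3, 17]. The next lemma works inside $\mathfrak N$, at all nodes at once.

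**Lemma 9.** *Let $z$ be a nonempty recoverable subtuple of $y_f$, where $f\in Y_k$. Let $1\le\ell\le k$, and let $Y$ be a set of columns of level $\ell$ that satisfy clause 1. Suppose some atomic formula in $z(s)$, terms $g(s)$ with $g\in Y$, and terms not involving $s_\ell$ detects a move of $s_\ell$ in $z(s)$. Then there is $g\in Y$ such that the function $z(\sigma)\mapsto g(\sigma|\ell)$ is monadically definable for all large $M$ and all $M$-placements.*

*Proof.* Assume that the move is upwards, the other case being symmetric. Let $S\subseteq Y$ be minimal such that the hypothesis holds with $S$ in place of $Y$, for an upward move. By indiscernibility $S\ne\emptyset$. Fix $g\in S$.

For a node $\tau$ of level $\ell$, let $S_\tau=\{g'(\tau)\mid g'\in S\}$. Let $S_\tau^-$ be obtained from the same terms by lowering the position $\iota(\tau)$ by one. Put
$$X_0=Q_\ell\cup\bigcup_\tau S_\tau,\qquad X_1=X_0\cup\bigcup_\tau S_\tau^-.$$
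Let $z^+(\sigma)$ be obtained from $z(\sigma)$ by raising the position $\iota(\sigma|\ell)$ by one. The set of all $z^+(\sigma)$ is monadically definable, because it arises from an $(M-1)$-placement.

Consider the following monadically definable condition on a tuple $z(\sigma)$ and an individual $g(\tau)$:

> for some $\sigma'$, the tuples $z(\sigma)$ and $z^+(\sigma')$ have different atomic types over $X_0$, but the same atomic type over $X_1\setminus\{g(\tau)\}$.

We show that it holds iff $\tau=\sigma|\ell$.

Suppose $\tau=\sigma|\ell$, and take $\sigma'=\sigma$. For large $M$, the order pattern of the detecting formula can be realized around the positions of $\sigma$, with its additional terms in $Q_\ell$. So the types over $X_0$ differ. On the other hand, parameters from $X_1\setminus\{g(\tau)\}$ are values of terms that do not involve $\iota(\tau)+1$, and that involve $\iota(\tau)$ only in the form $g'(\tau)$ with $g'\in S\setminus\{g\}$. By the minimality of $S$, they do not detect the move.

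Suppose $\tau\ne\sigma|\ell$, and that parameters from $X_0$ distinguish $z(\sigma)$ from some $z^+(\sigma')$. In the terms that give these parameters, lower the position $\iota(\tau)$ by one. Neither $z(\sigma)$ nor $z^+(\sigma')$ involves $\iota(\tau)$ or $\iota(\tau)-1$. So by indiscernibility, the new parameters still distinguish them. The new parameters lie in $X_1$, and by (6) none of them is $g(\tau)$. Hence the condition fails. ∎

**Proposition 4.** *If there is a ladder of shape $\varepsilon$, then the tree of shape $\varepsilon$ is monadically definable.*

*Proof.* Each $y_f$ is recoverable. To see this, start from the single column $f$. As long as the recoverable subtuple is proper, clause 2 and Lemma 9 with $\ell=k$ add another column to it.

Choose $f_r\in Y_r$. Clause 3 and Lemma 9 with $\ell=k-1$ successively give $f_{k-1}\in Y_{k-1}$ such that $y_{f_k}(\sigma)\mapsto f_{k-1}(\sigma|k-1)$ is monadically definable. Fix an $M$-placement with $M$ large, and represent each node $\sigma$ of level $k$ by $f_k(\sigma)$. These individuals are distinct by (6). The parent relation and the functions $f_k(\sigma)\mapsto y_{f_k}(\sigma)$ are then monadically definable.

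It remains to order the siblings at a level $k$ with $\varepsilon_k=2$. Take $\delta$ from clause 4. Let $\tau$ have children $\sigma_0,\sigma_1,\dots$ at level $k$. For $\bar b$ from $Q_k$, consider the sequence of truth values of $\delta(y_{f_k}(\sigma_i),\bar b)$. By indiscernibility it changes at most $nr$ times. Let $m$ be the largest number of changes over all $\bar b$. By clause 4, $m\ge1$. We claim that for $i,i'\ge m$, we have $i<i'$ iff

> for some $\bar b$ from $Q_k$, the values at $\sigma_0,\dots,\sigma_{m-1}$ alternate, the value at $\sigma_i$ equals the value at $\sigma_{m-1}$, and the value at $\sigma_{i'}$ differs from it.

The condition fails for $i=i'$. For $i'<i$ it would give $m+1$ changes.

Suppose $i<i'$. Start from terms $\bar b$ and $m+1$ children at which the values alternate. These children cut the positions of $\bar b$ above $\iota(\tau)$ into $m+2$ consecutive groups. Keep the other positions fixed. Move the groups, preserving their order, into the gaps just after the places of
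$$\tau,\ \sigma_0,\ \dots,\ \sigma_{m-2},\ \sigma_i,\ \sigma_{i'},$$
respectively. For large $M$ the new terms have values in $Q_k$, and by indiscernibility they satisfy the condition.

Finitely many unary predicates can record the value of $m$ for each set of siblings, and label their first $m$ members. So the orders on all sets of siblings are defined by one formula. ∎

*Proof of Theorem 1.* Lemma 1 and Proposition 1 give $h(\mathfrak N)\ge\mathrm{wt}(\mathfrak N)+1$. Suppose $m=\mathrm{wt}(\mathfrak N)+1$ is finite, and let $\varphi$ be a first-order sentence. Pass to the finite relational background that it uses, let $q\ge1$ bound its rank there, and take $R=\rho+2m\kappa$.

If $D_m$ had a point, Lemma 8 and Proposition 4 would give a monadically definable tree of weight $m$, which is impossible. So $D_m=\emptyset$, and $\varphi$ is $\mathbf\Delta^0_m$ by Proposition 3. Lemma 1 gives $h(\mathfrak N)\le m$. ∎

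Every finite height occurs. Take the unordered tree of depth $r\geq1$ as background. A sentence of a given rank can only count, up to a threshold, the subtrees of each of finitely many kinds. By induction it is a boolean combination of $\mathbf\Sigma^0_r$ sets, so the height is $r+1$. Finite backgrounds have height 1.

## 7 Connections to Learning Theory

As in [14], learners need not be computable. A learner *partially identifies* a sentence if, on any enumeration of the diagram of any world, it accepts the sentence from some point on iff the sentence is true. This is possible iff the sentence is $\mathbf\Sigma^0_2$ (see [12]). Theorem 1 says exactly when learning in the limit reaches all first-order truths.

**Corollary 1.** *The following are equivalent.*

1. *Every first-order sentence is partially identified by some learner.*
2. *No order of type $\omega$ on a set of individuals is monadically definable, and neither is any equivalence relation with infinitely many infinite classes.*

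*Proof.* Clause 1 says that $h(\mathfrak N)\le2$, that is, $\mathrm{wt}(\mathfrak N)\le1$. The tree of shape $(2)$ is an order of type $\omega$, and a tree of depth at least 2 yields such an equivalence relation. Conversely, marking one member of each infinite class of such an equivalence relation yields the tree of shape $(1,1)$. ∎

Collapse at a higher level also has a meaning in terms of learning. A world and a first-order formula $\delta(x,\bar y)$, with $x$ a single variable, define a *concept class*. It consists of the sets $\{\bar b\mid\delta(a,\bar b)\}$ for $a\in N$. A learner receives positive and negative data about one of these sets, may postpone its first conjecture, and must converge to the set. Let $\mu(\mathfrak N)$ be the least number of mind changes that suffices for all these classes, or $\infty$ if no finite number does.

**Proposition 5.** *$\mu(\mathfrak N)$ is the supremum of the depths of the monadically definable trees. Hence*
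$$\mu(\mathfrak N)+1\le h(\mathfrak N)\le2\mu(\mathfrak N)+1,$$
*and the height is finite iff $\mu(\mathfrak N)$ is finite.*

*Proof.* Given a definable tree of depth $r$, shrink it so that some individual is not a node. Associate with each node the set consisting of it and its ancestors, and with every other individual the empty set. An adversary presents the empty set until the learner conjectures it. The data so far are consistent with the concept of some node of level 1, so the adversary switches to that concept, and continues downwards in the same way. This forces $r$ mind changes.

For the converse we use the known connection between mind changes and derived sets [1, 13]. Let $T$ be the closure of a concept class under pointwise convergence, and let $T^{(j)}$ be its Cantor–Bendixson derivatives. Suppose $T^{(r+1)}=\emptyset$. Let the learner conjecture a member of $T$ whenever it is the only one of highest Cantor–Bendixson rank that is consistent with the data. This learner converges, and each mind change lowers that rank. So $r$ mind changes suffice.

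Suppose instead that $T^{(r+1)}\ne\emptyset$. Apply Section 4 to the structure $(N,=,\delta)$, and put $G_1=\beta N\setminus N$ and $G_{j+1}=\partial G_j$. The map from individuals to concepts extends to a continuous map $\beta N\to T$. We check that the image of $G_j$ contains $T^{(j)}$. For $j=1$ this is clear. A point of $T^{(j+1)}$ is a limit of distinct points of $T^{(j)}$. Their preimages in $G_j$ have distinct types, so any cluster point of these preimages lies in $\partial G_j$.

Hence $G_{r+1}\ne\emptyset$. The proof of Lemma 8, using only its first induction step, gives a ladder of depth $r+1$. By Proposition 4, a tree of that depth is monadically definable in $(N,=,\delta)$, and so in $\mathfrak N$.

The inequalities follow from Theorem 1, since the weight of a tree lies between its depth and twice its depth. ∎

When the individuals are the moments of discrete time, only two heights are possible.

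**Corollary 2.** *Let $\mathfrak N$ be any expansion of $(\mathbb N,<)$. Then $h(\mathfrak N)=3$ or $h(\mathfrak N)=\infty$. Thus the $\omega$-languages definable in first-order logic with the order and any given numerical predicates either are all $\mathbf\Delta^0_3$, or have unbounded finite Borel rank.*

*Proof.* The order gives $\mathrm{wt}(\mathfrak N)\ge2$. If the weight is greater than 2, some tree of depth 2 is monadically definable. Let $g:\mathbb N\to\mathbb N$ be any function with $g(j)\le j$. Choose $a_0<b_0<a_1<b_1<\cdots$ so that each $a_j$ is a node of level 1 and $b_j$ is a child of $a_{g(j)}$, and mark both sequences. Then $a_{g(j)}$ is the parent of the first marked individual after $a_j$, so the function $a_j\mapsto a_{g(j)}$ is monadically definable.

For suitable $g$, this function and the inherited order give a tree of any prescribed shape. Hence the weight is infinite. ∎

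## 8 Conclusion

Over a known background with unary observations, the difficulty of discovering first-order truths is measured exactly by the trees that the background can define. The construction by which Martin, Sharma and Stephan showed that their hierarchies need not collapse is therefore, in essence, the only one. For an Inductive Prolog aimed at level $\Sigma_2$, Corollary 1 identifies the two configurations that a background must avoid if every first-order query is to be within reach.

The restriction to unary observations loses little. An unconstrained observable relation of higher arity on an infinite universe can code trees of every depth, so the height is then infinite.

Two questions are left open. Our lower bound holds for every fragment $\mathcal L$, but our upper bound allows infinitary intermediate hypotheses, as the framework of [14] does. We do not know whether first-order hypotheses always suffice when the height is finite. Nor have we determined the exact height when only positive data are observed.
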